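# Unrestricted Controller Synthesis for Golog Programs with Metric Temporal Constraints: A Dichotomy for Platform Models

Claude

*Autonomous unpublished manuscript*

## Abstract

To run a Golog program on a robot, one can model the robot platform as a timed automaton, connect it to the program by metric temporal constraints, and synthesize a controller. Existing procedures fix the clocks and the precision of the controller in advance, because the unrestricted problem is undecidable for some platforms. We determine exactly which platforms these are. We consider deterministic, fully observed platforms, finite-domain programs with a known initial state and only finite executions, and controllers that are arbitrary strategies in a timed game. A platform is *resonant* if, for every n, it can produce n events at distinct times within one time unit and repeat this timing at n integer offsets. For every platform that is not resonant, synthesis is decidable, over finite and infinite traces and even for constraints in monadic second-order logic with metric. For every resonant platform, it is undecidable, already for MITL constraints. Resonance can be decided in polynomial space. The decidable case includes platforms whose running time and event rate are both unbounded. It lies in TOWER and is TOWER-hard for one fixed platform.

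## 1 Introduction

A Golog program (Levesque et al. 1997) says what a robot should do and leaves out what its hardware needs in order to do it. Hofmann and Lakemeyer (2021) proposed to supply the missing part by synthesis. The platform is modeled as a timed automaton, and constraints in Metric Temporal Logic (MTL) tie it to the program. A controller decides when actions start, and the environment decides when they end.

Their procedure rests on a theorem of Bouyer, Bozzelli, and Chevalier (2006) and inherits two restrictions from it. Traces are finite, and the *granularity* of the controller, i.e., its clocks and constants, is part of the input. A negative answer therefore only says that no controller of that granularity exists. Without a bound on the controller, synthesis is undecidable in general.

However, a platform is built once and then runs many programs under changing constraints. What matters is whether synthesis is decidable *for the platform at hand*. In this paper, we answer this question for every deterministic platform model, assuming that the controller observes all events and may use any strategy. The answer depends only on whether the platform can repeat arbitrarily large bursts of events arbitrarily often at integer distances. We call such a platform *resonant*.

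If the platform is not resonant, both restrictions can be dropped, and MTL can be replaced by monadic second-order logic. The difficulty is that a controller may have to remember unboundedly many time stamps, and that new bursts may begin forever. We show that each part of a burst matters only for a bounded time. We then summarize it by a finite object whose precision decreases with its age.

If the platform is resonant, synthesis is undecidable, no matter which of its actions are controllable. Here we use a feature of Golog programs with durative actions: starts and ends alternate between controller and environment, so they can serve as existential and universal quantifiers.

We discuss related work in Section 2 and define the control problem in Section 3. Section 4 characterizes resonance. Section 5 reduces control of a non-resonant plant to a finite game, and Section 6 treats resonant platforms. Section 7 combines the two, and Section 8 concludes.

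## 2 Related Work

Hofmann and Schupp (2022) extend the approach of Hofmann and Lakemeyer (2021) to programs with clocks and loops, still over finite traces. Hofmann and Claßen (2025) treat first-order domains without metric time.

Timed control against an external specification is decidable for a fixed granularity when undesired behaviors are given by a timed automaton (D'Souza and Madhusudan 2002), or when the specification is in MTL and traces are finite (Bouyer, Bozzelli, and Chevalier 2006). In the former setting, it suffices to fix the number of clocks (Clemente, Lasota, and Piórkowski 2020). Without such bounds, synthesis is undecidable for the fragment MITL (Doyen et al. 2009; Brihaye et al. 2016) and for one-clock specifications (Lasota et al. 2026). These proofs choose a convenient plant, whereas ours must work with any given resonant one. We borrow two ideas from Brihaye et al.: a player points at the other's mistake with a special action, and an exact distance to an action that occurs only once can be expressed in MITL.

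Two restrictions on traces are known to help. With a bounded number of events per time unit, metric monadic logic is decidable (Wilke 1994), and deterministic automata become available for synthesis (Maler, Nickovic, and Pnueli 2007). Over bounded time, metric monadic logic is decidable (Ouaknine, Rabinovich, and Worrell 2009), and so are games in which the players label time points that are supplied as a parameter (Jenkins et al. 2010; 2011). From this line of work we take the idea of stacking time units and reading them in the order of fractional parts. Plants with either restriction are non-resonant, but there are others, and our players choose the time points themselves. Bouyer et al. (2008) obtain a bound on the total length of certain "active" periods by restricting the formula. In our case, a similar bound comes from the plant.

Asarin et al. (2023) classify timed automata by their bandwidth, also by means of cycles in the region graph. Grids are the classical obstruction to decidable monadic theories (Seese 1991), and we use the composition method for such theories (Shelah 1975). We are not aware of an earlier classification of plants by the decidability of synthesis.

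## 3 Timed Control

**Definition 1 (Plant).** A *plant* is a timed automaton with locations $Q$, an initial location, clocks $X$, and edges $E$. An edge has a letter, a set of clocks to reset, and a guard, which is a conjunction of constraints $x\bowtie c$ with $c\in\mathbb Q_{\ge0}$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. Distinct edges with the same source and letter have disjoint guards. A letter consists of an action and the fluents that are true after it. Each action is owned either by the controller or by the environment.

A *trace* is a finite or infinite sequence of *events* $(a_1,t_1)(a_2,t_2)\dots$ with real times $0\le t_1\le t_2\le\dots$ that labels a run from the initial location with all clocks zero. It is *Zeno* if it is infinite and its times are bounded. An *instant* is the time of an event. The *block* at time $t$ is the word of letters that occur at $t$. The *configuration at $t$* consists of the location and the clock values at time $t$, before the events at $t$.

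Suppose that all constants are integers bounded by a *ceiling* $K\ge1$. The *status* of a clock is the set among $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$ that contains its value. A *mode* is a location with a status for each clock. Two configurations are in the same *region* if they have the same mode and order the fractional parts of the clocks with value at most $K$ in the same way. Regions are convex and finite in number. Configurations in the same region enable the same edges, reach the same regions by them, and pass through the same sequence of regions as time elapses. This remains true if each clock has its own ceiling (Alur and Dill 1994).

**Constraints.** Formulas are evaluated on a non-Zeno trace preceded by a position $0$ that has time $0$ and carries the initial fluents. In MTL (Koymans 1990), $\phi\,\mathbf U_I\,\psi$ holds at position $i$ if some $j>i$ with $t_j-t_i\in I$ satisfies $\psi$ and all positions strictly between them satisfy $\phi$. We write $\mathbf F_I\phi$ for $\top\,\mathbf U_I\,\phi$ and omit $I=[0,\infty)$. MITL forbids singleton intervals (Alur, Feder, and Henzinger 1996).

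By MSO we mean monadic second-order logic over positions, with the order, the letters, and the relations $t_j-t_i\bowtie c$ for rational $c\ge0$. It contains MTL. It can also express requirements on finite traces, e.g., that every prefix in which the program has terminated satisfies a given MTL formula.

**Definition 2 (Controller).** A *controller* $\mathcal C$ maps each finite trace $\rho$ to $\bot$ or to a controllable event that extends $\rho$ to a trace. An *outcome* of $\mathcal C$ is a trace such that:

1. the event after each proper prefix $\rho$ is either $\mathcal C(\rho)$ or an environment event that is not later than $\mathcal C(\rho)$, where $\bot$ imposes no bound;
2. if the trace is finite, then $\mathcal C$ maps it to $\bot$.

The controller *enforces* $\Phi$ if every non-Zeno outcome satisfies $\Phi$ and every Zeno outcome has only finitely many controllable events.

These are the moves of Brihaye et al. (2016), with Zeno traces treated as by de Alfaro et al. (2003). Unlike in the model of Bouyer, Bozzelli, and Chevalier (2006), a proposed action does take place unless the environment acts first.

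**Programs and platforms.** A *platform* is a plant $\mathcal R$. Let $\Sigma$ be a basic action theory with a finite domain and a fully known initial state, and let $\delta$ be a program over $\Sigma$ with only finite executions. Hofmann and Lakemeyer (2021) compile them into a finite automaton without clocks. We drop its idle self-loops, determinize it, and call the resulting acyclic plant $\mathit{PTA}(\Sigma,\delta)$. Start actions are controllable, and end actions belong to the environment.

For plants with disjoint actions, fluents, and clocks, $\mathcal P_1\times\mathcal P_2$ is their interleaving, in which each component keeps its fluents while the other one moves. Idle self-loops are therefore not needed for the platform either.

**Definition 3 (Control Problem).** For a fixed platform $\mathcal R$, the problem $\mathrm{Control}(\mathcal R)$ asks, given $\Sigma$, $\delta$, and a constraint $\Phi$, whether some controller for $\mathit{PTA}(\Sigma,\delta)\times\mathcal R$ enforces $\Phi$.

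## 4 Resonant Platforms

We call $[n,n+1)$ the *column* $n$, and the fractional part of a time its *phase*.

**Definition 4 (Resonance).** An *$n$-grid* in a trace consists of $n$ distinct columns $c_j$ and $n$ distinct phases $\theta_i$ such that all times $c_j+\theta_i$ are instants. A plant is *resonant* if for every $n$, one of its traces has an $n$-grid.

An arm that needs five seconds for each calibration is not resonant. Neither is a platform that behaves arbitrarily during a start-up period of bounded length and has a bounded event rate afterwards. The following platform has bursts of unbounded size forever.

**A Sweeping Sensor.** The sensor has clocks $x,z$ and starts in location *On*. Its edges are:

| Edge | Action | Guard | Reset |
|---|---|---|---|
| On → On | read | $z<1$ | $x$ |
| On → Off | tick | $z=1$ | $z$ |
| Off → On | resume | $x=1\wedge z<1$ | $x$ |

In each column, the sensor resumes at the phase at which it last stopped and may then take any number of readings. Two columns share at most one phase other than $0$, so there is no $3$-grid. Without the test $x=1$, the sensor is resonant.

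**Lemma 1.** *Multiplying all constants by a positive integer $m$ does not change whether a plant is resonant. A product is resonant iff one of its factors is.*

*Proof.* In an $nm$-grid of the original plant, $n$ phases $\theta$ have the same value $\lfloor m\theta\rfloor$. They yield an $n$-grid of the scaled plant. In an $nm$-grid of the scaled plant, $n$ columns are congruent modulo $m$. They yield an $n$-grid of the original plant.

A grid of a factor is a grid of the product. Conversely, color each point of a grid of the product with a factor that has an event there, and apply the bipartite Ramsey theorem. ∎

From now on, constants are integers bounded by $K$. We also assume that some clock is reset on every edge. Adding such a clock changes no trace, and it ensures that regions record which events are simultaneous. Let $N$ be the number of regions.

**Definition 5 (Resonant Cycle).** A finite trace has a *fast loop* on $[s,s']$ if $s$ and $s'$ are not instants, there is an instant between them, the locations at $s$ and $s'$ agree, and each clock has the same non-singleton status in the configurations at all times of $[s,s']$. The trace is a *resonant cycle* if, in addition, there is an integer $p$ such that $s+p>s'$ is not an instant and the configurations at $s$ and $s+p$ are in the same region.

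### 4.1 Plants without a Resonant Cycle

**Definition 6 (Marks and Gaps).** In a non-Zeno trace, the *anchors* of column $n$ are:

- the time $n$;
- for each clock, the first and the last time in the column at which it is reset;
- each time in the column at which some clock has a value in $\{1,\dots,K\}$.

The *marks* of the column are its anchors and, for each anchor, the next $|Q|$ instants of the column, as far as they exist. A *gap* is the open interval between two consecutive marks. It is *busy* if it contains an instant.

A column has at most $D=(3|X|+1)(|Q|+1)$ marks.

**Lemma 2.** *If a plant has no resonant cycle, then for every non-Zeno trace and every phase $\theta$, at most $N$ of the times $n+\theta$ lie in busy gaps.*

*Proof.* Suppose that $n+\theta$ lies in a busy gap. Let $J$ be the open interval between consecutive anchors that contains this gap. Then $J$ has more than $|Q|$ instants.

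A clock that is not reset in $J$ has a constant non-singleton status on $J$. A clock that is reset in $J$ is also reset in column $n$ both before and after $J$, because its first and last resets are anchors. Between these two resets, it has status $(0,1)$ at the beginning of every block. Hence we may move the blocks of $J$ to arbitrary strictly increasing times in $J$. Every block still begins in the same mode, and the configuration at $n+1$ is unchanged.

Among the locations before, between, and after the blocks of $J$, two are equal. Move the blocks so that $n+\theta$ falls strictly inside the period spent in the first of these two. Then a fast loop starts at $n+\theta$ and ends within $J$.

These changes are independent for different columns. If there were $N+1$ such columns, two of the fast loops would start in the same region, at an integer distance. This would be a resonant cycle. ∎

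### 4.2 Plants with a Resonant Cycle

Fix a resonant cycle. Once its edges and regions are chosen, its conditions are linear constraints with rational coefficients. We may therefore assume that $s$ and all event times are rational. Discard the events after $s+p$. Let $\rho_0$ be the part before $s$, let $\pi$ be the remaining part, and let $\gamma$ be the sequence of blocks of the fast loop.

Choose a rational $\varepsilon\in(0,\frac12)$ such that neither $[s,s+\varepsilon]$ nor $[s+p,s+p+\varepsilon]$ contains an event or a change of region. The $n$-th *window* is
$$I_n=[s+np,\;s+np+\varepsilon].$$
From the end of $I_n$ to the end of $I_{n+1}$, we use two auxiliary clocks $z,z'$ with ceiling $p+1$. They measure the time since the start and since the end of $I_n$. Let $Z_i$ be the region, including $z$ and $z'$, in which the $i$-th event of $\pi$ occurs.

A *frame* is a timed word $\rho_0\pi_0\pi_1\dots$, or a prefix of one, in which each $\pi_n$ has the letters of $\pi$ and its $i$-th event occurs in region $Z_i$.

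**Lemma 3.**

1. *Every frame is a trace, and $\pi_n$ lies strictly between $I_n$ and $I_{n+1}$. The times at which a finite frame containing $\rho_0$ can be continued form a non-empty bounded interval.*
2. *Inserting any numbers of copies of $\gamma$ into the windows of a frame, with the blocks at arbitrary strictly increasing times, yields a trace.*

*Proof.* 1. We show by induction on $n$ that at the end of $I_n$, the region including $z,z'$ is that of the original trace at $s+\varepsilon$. This is clear for $n=0$. If it holds for $n$, then $Z_1,Z_2,\dots$ can be reached in turn, each during an interval of time. Every such choice passes through the same regions as the original trace, up to the moment when $z'=p$.

In particular, throughout $I_{n+1}$ the plant stays in the region that it had at $s$. At the end of $I_{n+1}$, every plant clock with value at most $K$ thus has a fractional part greater than $\varepsilon$. The same is true at the end of $I_0$. With the new values $z=\varepsilon$ and $z'=0$, we obtain the claim for $n+1$.

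2. By the first part, the frame has a fast loop with blocks $\gamma$ that starts at $s+np$ and whose events follow $I_n$. The insertion does not affect the clocks that $\gamma$ does not reset. A clock that $\gamma$ resets has status $(0,1)$ throughout the loop. The insertion can only lower its value, which remains positive at the beginning of each block. So every inserted block, and every block of the frame's own copy of $\gamma$, begins in the same mode as its original. After that copy, the configuration is the same as without the insertion. ∎

**Theorem 1.** *A plant is resonant iff it has a resonant cycle. This is decidable in polynomial space.*

*Proof.* Given a resonant cycle, we can use Lemma 3 to place blocks at the same offsets in many windows, which gives arbitrarily large grids. Without one, each point of an $n$-grid is a mark or lies in a busy gap. Lemma 2 then gives $n^2\le nD+nN$, so $n\le D+N$.

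To find a resonant cycle, guess a reachable region and a path in the region graph that starts with a fast loop and returns to this region. An extra clock, started at $s$ and reset whenever it reaches $1$, checks that the duration is an integer. A region takes polynomial space. ∎

## 5 Constructing a Finite Game from a Plant

Fix a non-resonant plant and an MSO sentence $\Phi$. By Lemma 1, we may assume that the constants of both are integers bounded by $K$. By Theorem 1, Lemma 2 applies. As the plant is deterministic, we may use its edges as letters.

Let $k$ be the quantifier rank of $\Phi$ plus one. We write $\equiv_k$ for agreement on all monadic second-order sentences of rank $k$. On finite words, $\equiv_k$ is a congruence of finite index with a computable quotient monoid (Shelah 1975). Let $B$ be this monoid for words over $E$. Its unit $1$ contains only the empty word, and each class determines which edges occur. We put
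$$L=NK+1,\qquad W=2(L+K).$$

### 5.1 Summaries

Events whose columns differ by more than $K$ are more than $K$ time units apart. For closer events, the metric relations are determined by the columns and the order of the phases. This suggests the following grouping.

**Definition 7 (Episode).** Column $c$ is *busy for* $\theta$ if $c+\theta$ lies in a busy gap. An *episode* of $\theta$ is a maximal set of such columns in which consecutive members differ by at most $K$. Let $c^-$ and $c^+$ be its first and last column.

- Its *range* consists of the columns $c^--K,\dots,c^++K$.
- It is *open at* the integer $n$ if $c^-<n\le c^++K+1$. Its *age* is then $n-c^-$.
- It *closes* at $n=c^++K+1$.

By Lemma 2, ages are at most $L$, and ranges have at most $L+K$ columns. A phase has an open episode at $n$ iff one of the columns $n-K-1,\dots,n-1$ is busy for it, and this episode is unique. Its age, and whether it closes at $n$, are determined by which of the last $L+K$ columns are busy. A phase without an open episode has age $0$.

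If $\theta$ has age $\alpha>0$ at $n$, its *row* is the tuple in $B^\alpha$ with one entry for each column $c=n-\alpha,\dots,n-1$. The entry is the class of the block at $c+\theta$ if this time is not a mark, and $1$ otherwise. A row is *trivial* if all its entries are $1$. Let $\Gamma_\alpha$ be the set of non-trivial rows of length $\alpha$.

The phase $0$ and the phases of the marks in columns $n-W,\dots,n-1$ partition $[0,1)$ into points and open intervals. We call these the *arcs* at $n$. For each of these columns, being busy is constant on each arc. Hence so are age and closing. The *content* of an arc of age $\alpha>0$ is the word over $\Gamma_\alpha$ that lists its non-trivial rows in the order of their phases.

Contents have unbounded length. We compress them with morphisms $h_\alpha$ from $\Gamma_\alpha^*$ into finite monoids, which we define in Section 5.2.

**Definition 8 (Summary).** The *summary* $\sigma_n$ of a non-Zeno trace consists of:

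1. the location at time $n$;
2. for the marks in columns $n-W,\dots,n-1$, their columns relative to $n$, the classes of their blocks, the order of their phases including ties, and which gaps between them are busy;
3. the value $h_\alpha(w)$ for each arc of age $\alpha>0$ with content $w$.

There are finitely many summaries, and $\sigma_n$ depends only on the events before time $n$.

### 5.2 Local Games

Let $I$ be a bounded interval, and fix a finite trace whose events precede $I$. *Local controllers* and *local outcomes* on $I$ are defined as in Definition 2, with all new events and proposals in $I$. The controller can *force* a property on $I$ if, for some local controller, all finite local outcomes have the property and all infinite ones have only finitely many controllable events.

Forcing composes. If $I$ consists of $I'$ followed by $I''$, then a property can be forced on $I$ iff one can force on $I'$ an outcome from which it can be forced on $I''$. In one direction, we *restrict* a controller to $I'$ by reading later proposals as $\bot$. In the other direction, we *glue* controllers: whenever the one for $I'$ returns $\bot$, we use the proposal that the one for $I''$ makes if nothing else happens in $I'$. Gluing works in the same way for a sequence of intervals, by taking the first proposal other than $\bot$, if there is one.

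We define $h_L,h_{L-1},\dots,h_1$ in this order. Suppose that $h_{\alpha+1}$ is defined, where $0\le\alpha<L$. The *profile* of $v\in\Gamma_{\alpha+1}^*$ is the set
$$\{(h_{\alpha+1}(v_0),\dots,h_{\alpha+1}(v_{2D}))\mid v=v_0v_1\cdots v_{2D}\},$$
where factors may be empty. The morphism will distinguish the empty word from all others, so a profile can be updated when a letter is appended. Let $S_\alpha$ be the finite set of pairs of a mode and a profile. We consider two games that lead from a start state in $S_\alpha$ to a result in $S_\alpha$.

- The *interval game* is played on an open interval within one column, in which no clock reaches a value in $\{1,\dots,K\}$. It starts in the mode just after the left end. Each block of class $\beta$ appends the row $(1,\dots,1,\beta)$ to the profile. The resulting mode is the one just before the right end.
- The *point game* for $y\in B^\alpha$ is played at a single time and starts in the mode at that time. If the block there has class $\beta$, possibly $1$, then $(y,\beta)$ is appended unless it is trivial. The resulting mode is the one just after that time.

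**Lemma 4.** *For $T\subseteq S_\alpha$, whether the controller can force a result in $T$ depends only on the start state and $T$. The sets $\mathrm{Int}(T)$ and $\mathrm{Pt}_y(T)$ of start states for which it can do so are computable.*

*Proof.* In the interval game, it suffices to track the current mode, the class of the current block, and the profile of the completed blocks. An event happens either *now*, i.e., at the time of the previous event of the interval, or *later*. A later event completes the current block and first turns each status $\{0\}$ into $(0,1)$. Its exact time affects no guard, and there is always room for it because the interval is open.

The controller proposes an enabled edge now, an enabled edge later, or $\bot$. The environment accepts the proposal or fires one of its own enabled edges. It may fire now, and it may fire later unless the proposal was for now. Accepting $\bot$ ends the game.

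This is a finite game in which the controller must end in $T$ or fire only finitely often. Its strategies translate to local controllers and back. For the translation back, a later move of the environment is placed at the proposed time, or at any later time of the interval if the proposal is $\bot$. The point game is the same, with all moves happening now. ∎

For $w=y_1\cdots y_m\in\Gamma_\alpha^*$, define the map
$$\mathrm{Pre}_w=\mathrm{Pt}_{y_1}\circ\mathrm{Int}\circ\dots\circ\mathrm{Pt}_{y_m}\circ\mathrm{Int}$$
on subsets of $S_\alpha$. The value $h_\alpha(w)$ records the following data.

- **(H1)** The $\equiv_k$-class of a *listing* of $w$. A listing replaces each row $(\beta_1,\dots,\beta_\alpha)$ by words from these classes, tagged with $1,\dots,\alpha$ and followed by a separator.
- **(H2)** The word $w$ itself if $|w|\le1$, the set of edges that occur in the last entries of its rows, and the number of rows whose last entry is not $1$, counted up to $|Q|+1$.
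- **(H3)** The map $\mathrm{Pre}_w$, if $\alpha<L$.

Each item is a computable morphism into a finite monoid. The definition is not circular, because (H3) refers only to $h_{\alpha+1}$.

### 5.3 Playing One Column

If an arc at $n$ has an open episode that does not close at $n$, it *carries* its age $\alpha<L$ and its content into column $n$. Every other arc carries age $0$ and the empty word.

The *extended content* of an arc is a word over $\Gamma_{\alpha+1}$, where $\alpha$ is the carried age. For each phase $\theta$ of the arc, we append the class of the block at $n+\theta$ to the carried row of $\theta$. We then list the non-trivial results in the order of their phases.

Note that $\sigma_n$ locates the last reset of each clock before column $n$, counting time $0$ as a reset, or shows that it is more than $K$ columns old. This is because last resets are marks. Hence, in column $n$, clocks reach values in $\{1,\dots,K\}$ only at arcs that are points.

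**Lemma 5.**

1. *The summary $\sigma_{n+1}$ is computable from $\sigma_n$, the location at $n+1$, and the profiles of the extended contents of the arcs.*
2. *Whether the controller can force $\sigma_{n+1}\in T$ on column $n$ depends only on $\sigma_n$ and the set $T$, and it is decidable.*

*Proof.* 1. From each profile, choose a tuple whose odd-numbered factors have length at most one. This selects some rows of the extended contents. We can test whether the selected rows are exactly the marked instants of column $n$. The edge sets in (H2) show which factors contain the first and last resets. The remaining anchors are at point arcs, which are identified by $\sigma_n$ and these edge sets. The counts in (H2) then show whether exactly the required instants after each anchor are selected.

Some choice passes the test, since there are at most $D$ marks. It gives us the new marks, the classes of their blocks, their order relative to the old marks, and the busy gaps of column $n$. It also gives the $h_{\alpha+1}$-values of the factors between the new marks.

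The new marks cut the arcs into pieces. Consider a piece with carried age $\alpha$. Its age at $n+1$ is $\alpha+1$ if $\alpha>0$ or if the piece lies in a busy gap of column $n$. Otherwise, its age is $0$. In the first case, its content is the corresponding factor of the extended content. The only exception is the phase of a new mark. There, we know the row by (H2), replace its last entry by $1$, and drop it if it becomes trivial.

Finally, we forget the marks of column $n-W$. This merges adjacent pieces of the same age, and we multiply their values.

2. Split the column according to the arcs. The start mode on an arc is determined by $\sigma_n$ and the results on the earlier arcs. Indeed, a clock that was reset earlier in the column has status $(0,1)$, and every other status follows from the last reset before the column. The start profile is that of the empty word.

On an open arc with carried content $w$, the phases of the rows of $w$ divide the arc into interval games and point games. Together, these compute the profile of the extended content. By composition, the controller can force a result in $T'\subseteq S_\alpha$ iff the start state is in $\mathrm{Int}(\mathrm{Pre}_w(T'))$. This set is known from (H3), or because $w$ is empty. On a point arc, the carried row $y$ is known from (H2), and we use $\mathrm{Pt}_y(T')$.

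By the first part, the results on all arcs determine $\sigma_{n+1}$. The claim follows by backward induction over the arcs. ∎

We write $\sigma\rhd T$ if the algorithm of Lemma 5 reports that $T$ can be forced from $\sigma$.

### 5.4 Evaluating the Constraint

**Lemma 6.** *One can compute an $\omega$-regular language $\Omega$ such that a non-Zeno trace satisfies $\Phi$ iff $\sigma_0\sigma_1\dots\in\Omega$.*

*Proof.* Take an episode of a phase $\theta$. The phases of the marks in its range partition $[0,1)$ into points and open intervals. Let $A$ be the member that contains $\theta$. All phases in $A$ have the same busy columns in the range, so they share this episode. The events with phase in $A$ and column in the episode form a *cell*.

The positions of the trace are partitioned into *parts*: position $0$, the blocks at marks, and the cells. We color each event of a cell with its column relative to $c^-$. The other parts have a single color each.

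*Relations between different parts depend only on the parts and the colors.* This is clear for positions whose columns differ by more than $K$, and for two parts that are not cells. Consider two different cells with columns at most $K$ apart. Their sets $A$ are disjoint, since a common phase would give them the same episode and then the same $A$. Now consider a cell and a mark at most $K$ columns away from one of its columns. The mark lies in the range, so its phase is outside $A$ or is the only point of $A$. In both cases, the comparison of phases does not depend on the chosen events. The claim follows.

*The summaries describe the parts.* The class of a marked block in column $n$ is recorded in $\sigma_{n+1}$. If the episode of a cell closes at $n$, then its set $A$ is a union of consecutive arcs at $n$, which can be read off $\sigma_n$. By (H1), the product of their values gives the $\equiv_k$-class of the word that lists the events of the cell by phase and then by time. Two events have the same phase iff no separator lies between them, which takes one quantifier to express. Together with the tags, this defines the order and the metric relations inside the cell. So $\sigma_n$ determines the $\equiv_{k-1}$-class of the colored cell.

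*The summaries describe the relations between parts.* If two cells have columns at most $K$ apart, then their ranges overlap and together span at most $W$ columns. The summary at the later closing time therefore records the order of all marks that delimit their sets $A$. A mark can be traced from one summary to another by its column and its rank in that column. Comparisons involving marked blocks are recorded in the same way.

Now replace each part by a fixed representative of its class, keeping the relations between colors. The new structure is $\equiv_{k-1}$-equivalent to the trace, because Duplicator wins the Ehrenfeucht–Fraïssé game by playing on each part separately. Each summary describes boundedly many parts, and the representatives have bounded size. By the last two paragraphs, the new structure has a computable interpretation in finitely many copies of the word $\sigma_0\sigma_1\dots$. Translating $\Phi$ along it yields a monadic second-order sentence about this word, which defines an $\omega$-regular language (Büchi 1962). ∎

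### 5.5 Synthesizing a Controller

TOWER is the class of problems solvable in time bounded by a tower of exponentials of elementary height (Schmitz 2016).

**Theorem 2.** *Given a non-resonant plant and an MSO sentence $\Phi$, it is decidable in TOWER whether some controller enforces $\Phi$. If so, one can construct a controller whose memory consists of finitely many states and the events of a sliding time window.*

*Proof.* Consider the following finite game, which starts in $\sigma_0$. In state $\sigma$, the controller chooses $T$ with $\sigma\rhd T$, and the environment chooses the next state in $T$. A player who cannot move loses. The controller wins an infinite play if it belongs to $\Omega$. Such games can be solved effectively, with finite-memory strategies (Büchi and Landweber 1969).

Suppose that the controller wins this game. In each column, it forces the set chosen by its strategy, and we glue these local controllers. The summaries of a non-Zeno outcome form a play of the strategy, so the outcome satisfies $\Phi$ by Lemma 6. A Zeno outcome is an infinite local outcome in some column, so it has finitely many controllable events. The local controllers are computed from the arcs and their contents, hence from the current summary and the events of the current column and the $W+K$ preceding ones.

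Conversely, let $\mathcal C$ enforce $\Phi$. We define a strategy that maintains a finite local outcome $\rho_n$ of $\mathcal C$ on $[0,n)$ whose summary is the current state. It chooses the set $T$ of summaries of all finite local outcomes of $\mathcal C$ on column $n$ after $\rho_n$. Infinite local outcomes are Zeno outcomes of $\mathcal C$, so $\sigma_n\rhd T$ by Lemma 5. When the environment picks a summary in $T$, we extend $\rho_n$ by a local outcome with this summary. The limit of the $\rho_n$ is a non-Zeno outcome of $\mathcal C$. By Lemma 6, the play is in $\Omega$.

For the complexity, note that $K$, $N$, and $L$ are at most exponential in the input. The monoids of $\equiv_k$-classes cost $O(k)$ exponentials, and each step from $h_{\alpha+1}$ to $h_\alpha$ adds a constant number of exponentials. The sentence for $\Omega$ has $O(k)$ quantifier alternations, so translating it and solving the game adds $O(k)$ more. ∎

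## 6 Program Actions as Quantifiers

Let $\Sigma$ be a theory without fluents in which all actions are always possible. We use the programs
$$\delta_m=(\mathit{s\_alarm};\mathit{e\_alarm})\;\|\;(s_1;e_1;\dots;s_m;e_m)$$
and write $b_0,\dots,b_{2m-1}$ for $s_1,e_1,\dots,s_m,e_m$. The controller owns $b_j$ for even $j$, and the environment owns it for odd $j$.

### 6.1 Tests

A *test* with rational *horizon* $H>0$ is a first-order formula $\chi(t)$ over the reals whose quantifiers range over $[t-H,t]$. Its atoms are:

- $x-y\bowtie c$ and $x\bowtie c$, for rational $c$;
- $\mathit{Blk}_w(x)$, for a non-empty word $w$, which says that the platform's block at time $x$ begins with $w$;
- $\mathit{alarm}$, which says that $\mathit{e\_alarm}$ precedes $b_0$.

**Lemma 7.** *Given a test $\chi$, one can compute in polynomial time a number $m$ and an MITL formula $\mathit{Eval}_\chi$ with the following property. Suppose that $b_0$ occurs at time $t$. The controller has a strategy for its remaining actions $b_j$ under which, on non-Zeno traces, $\chi(t)$ implies $\mathit{Eval}_\chi$. The environment has one under which $\mathit{Eval}_\chi$ implies $\chi(t)$.*

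*Proof.* Write $\chi$ as $\forall x_1\exists x_2\dots\forall x_{2m-1}\,\psi$, where $\psi$ is quantifier-free and applies $\mathit{Blk}_w$ only to quantified variables. Action $b_j$ represents the value $x_j=\mathit{time}(b_j)-2jH$, so that $x_0=t$. For $j\ge1$, this value lies in $[t-H,t]$ iff the trace satisfies
$$\mathit{ok}_j=\mathbf F\big(b_0\wedge\mathbf F_{[(2j-1)H,\,2jH]}\,b_j\big).$$

We translate the atoms of $\psi$ into formulas evaluated at position $0$.

- For $i<j$, the atom $x_j-x_i\bowtie c$ becomes $\mathbf F(b_i\wedge\mathbf F_{\bowtie c+2(j-i)H}\,b_j)$.
- The atom $x_j\bowtie c$ becomes $\mathbf F_{\bowtie c+2jH}\,b_j$.
- The atom $\mathit{alarm}$ becomes $\mathbf F(\mathit{e\_alarm}\wedge\mathbf F\,b_0)$.
- Let $\lambda_j$ say that the current event is a platform event and satisfies $\mathbf F_{=2jH}\,b_j$. Then $\mathit{Blk}_{w_1w_2\dots}(x_j)$ becomes
$$\neg\lambda_j\,\mathbf U\,\big(\lambda_j\wedge w_1\wedge(\neg\lambda_j\,\mathbf U\,(\lambda_j\wedge w_2\wedge\dots))\big).$$

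Comparisons with negative bounds are replaced by their truth values. As $b_j$ occurs at most once, each $\mathbf F_I\,b_j$ is a Boolean combination of formulas $\mathbf F_{\ge c}\,b_j$ and $\mathbf F_{>c}\,b_j$. So the translation $\psi'$ of $\psi$ is in MITL. Let
$$\mathit{Eval}_\chi=\mathit{ok}_1\supset\big(\mathit{ok}_2\wedge(\mathit{ok}_3\supset\dots(\mathit{ok}_{2m-1}\supset\psi')\dots)\big).$$

The time slots for $b_1,b_2,\dots$ are disjoint, increasing, and later than $t$. When the first one opens, the truth of $\chi(t)$ is fixed. As long as all earlier slots were met, the owner of $b_j$ can choose any value of $x_j$, and the first player to miss a slot loses. The two strategies are therefore those of the usual evaluation game for $\chi(t)$. ∎

### 6.2 Simulating a Counter Machine

Let $\mathcal R$ be resonant. We scale it to integer constants, and undo the scaling in the final constraint. We use the notation of Section 4.2. Let $g$ be the number of blocks of $\gamma$, and let $d$ be the larger of the numbers of events in $\rho_0$ and $\pi$.

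Let $\mathcal M$ be a deterministic two-counter machine with instructions $1,\dots,f$. It starts at instruction $1$ with both counters zero and halts at $f$. Whether it halts is undecidable (Minsky 1967). Choose a rational $\eta>0$ with $(d+f)g\eta<\varepsilon/4$.

The *protocol* prescribes a frame in which window $I_n$ is filled with the $n$-th configuration $(\ell,c_1,c_2)$ of $\mathcal M$, as follows.

1. The window has no events before $u_n=s+np+\varepsilon/4$.
2. The *header* consists of $d+\ell$ copies of $\gamma$, with blocks at $u_n,\,u_n+\eta,\,u_n+2\eta,\dots$
3. The interiors of the third and fourth quarter contain $c_1$ and $c_2$ copies of $\gamma$, respectively. For $n>0$, each of these quarters repeats its blocks from $I_{n-1}$ exactly $p$ time units later. If the counter is decremented, the last $g$ blocks are omitted. If it is incremented, one more copy of $\gamma$ follows, at arbitrary strictly increasing times in the interior of the quarter.

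After each prefix that obeys the protocol, the next platform letter is determined, together with a non-empty bounded interval $J$ of admissible times. By Lemma 3, the letter is enabled at these times. The protocol *ends* at a time $\tau$ in one of three ways.

- There is no next platform event, or it is later than all of $J$. Then $\tau=\sup J$, and the owner of the prescribed letter loses.
- Otherwise, the next platform event has the wrong letter or is too early. Then $\tau$ is its time, and its owner loses.
- The header of instruction $f$ is completed. Then $\tau$ is the time of its last event, and the controller wins.

If the protocol never ends, we put $\tau=\infty$. A player who fires its prescribed letters on time and no other platform letters never loses by the first two rules.

**Lemma 8.** *One can compute tests $\mathit{won}(t)$ and $\mathit{lost}(t)$ such that on every non-Zeno trace with $t\le\tau+1$, the first holds iff $\tau<t$ and the controller wins, and the second holds iff $\tau<t$ and the controller loses.*

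*Proof.* Let $H=s+2p+3$. We first locate the windows. If $t<H$, the test sees the whole trace up to $t$ and can use absolute times.

Otherwise, let $\mathit{Head}(v)$ say that $v,v+\eta,\dots,v+d\eta$ are all platform instants. The trace obeys the protocol before $t-1$, and we evaluate $\mathit{Head}$ only on this part. It holds at each $u_n$. Conversely, $\mathit{Head}(v)$ gives $d+1$ instants within a span shorter than $\varepsilon/4$. They cannot all belong to $\rho_0$ or to one $\pi_n$, and they cannot straddle a window. So one of them is in a window $I_n$. As the first quarter is empty, $v$ is in $I_n$ too, and $v\ge u_n$.

Since $\varepsilon<\frac12$, the times $u_n$ are thus exactly those $v$ that satisfy $\mathit{Head}$ while no time in $[v-\varepsilon,v)$ does. The test finds the unique $u_n$ in $[t-2p-2,\,t-p-2)$. The window $I_n$ and the segment $\pi_n$ are complete before $t-1$. Only boundedly many further windows begin before $t$, at fixed distances from $u_n$.

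Now let $x<t$ be a time after $\pi_n$, or any time in $[0,t)$ if $t<H$. Suppose that the trace obeys the protocol before $x$. What the protocol requires at $x$ is first-order definable from the current and the preceding period:

- The prefix $\rho_0$ is a fixed word with rational times.
- The header is one of finitely many fixed patterns. It is determined by the preceding header and by which of the preceding counter quarters are empty.
- In a counter quarter, each block is compared with the block $p$ time units earlier. The two exceptions refer to the last $g$ instants of the earlier quarter, or to the first $g$ instants after the repeated part.
- Each event of the frame occurs at the $j$-th instant after the last window, for a fixed $j$. A clock that $\pi$ does not reset exceeds $K$ in all regions $Z_i$, since its statuses at $s$ and $s+p$ agree. For every other clock, the last reset in the frame is in the current or the preceding period, or at a fixed time before $s$. So membership in $Z_i$ is a Boolean combination of difference constraints on definable times.

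Prescribed blocks have bounded length. The atoms $\mathit{Blk}_w(x)$ therefore identify the first wrong, missing, or additional letter at $x$, and its owner. We obtain a formula that, if the protocol is obeyed before $x$, says whether it ends at $x$ and who wins. The tests check whether there is a least such $x<t$, and read off the winner there. ∎

**Theorem 3.** *If $\mathcal R$ is resonant, then $\mathrm{Control}(\mathcal R)$ is undecidable, even for MITL constraints and the programs $\delta_m$.*

*Proof.* Let $\chi=\mathit{won}\vee(\mathit{alarm}\wedge\neg\mathit{lost})$ and
$$\Phi=\mathbf F_{=0}\,\mathit{s\_alarm}\;\wedge\;\mathbf F\,b_0\;\wedge\;\neg\mathbf F(\mathit{e\_alarm}\wedge\mathbf F_{>0}\,b_0)\;\wedge\;\mathit{Eval}_\chi .$$
The first conjunct can be written in MITL as before. The third one obliges the controller to answer the end of the alarm immediately. We show that some controller enforces $\Phi$ iff $\mathcal M$ halts.

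*Suppose that $\mathcal M$ halts.* Then the protocol prescribes only finitely many events. The controller starts the alarm at time $0$ and obeys the protocol. It fires $b_0$ at time $\tau+1$, or as soon as $\mathit{e\_alarm}$ occurs if this happens first. While it waits for a letter of the environment, it does so by proposing $b_0$ for the time $\sup J+1$. After $b_0$, it follows Lemma 7.

This controller fires finitely many events in every outcome. In a non-Zeno outcome, the first three conjuncts hold, and the time $t$ of $b_0$ satisfies $t\le\tau+1$. The controller has not lost before $t$. Hence either $t=\tau+1$ and $\mathit{won}(t)$ holds, or $\mathit{alarm}\wedge\neg\mathit{lost}(t)$ holds. So $\chi(t)$ is true, and $\mathit{Eval}_\chi$ holds.

*Suppose that $\mathcal M$ does not halt,* and take any controller. The environment obeys the protocol until $b_0$ occurs. If the alarm is running at time $\tau+1$ and $b_0$ has not yet occurred, it fires $\mathit{e\_alarm}$ at that time. After $b_0$, it only follows Lemma 7.

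The environment fires finitely many events in every bounded interval. If the resulting outcome is Zeno, it therefore has infinitely many controllable events. Otherwise, suppose that the first three conjuncts hold, and let $t$ be the time of $b_0$. The third conjunct gives $t\le\tau+1$. The environment has not lost before $t$, and the header of $f$ is never prescribed, so $\mathit{won}(t)$ is false. If $\mathit{alarm}$ holds, then $t=\tau+1$, so $\mathit{lost}(t)$ is true. Hence $\chi(t)$ is false, and $\mathit{Eval}_\chi$ fails. ∎

## 7 Classifying Platforms

**Theorem 4.** *Let $\mathcal R$ be a deterministic platform, and let $\mathrm{Control}(\mathcal R)$ be as in Definition 3.*

1. *If $\mathcal R$ is not resonant, then $\mathrm{Control}(\mathcal R)$ is decidable in TOWER, even for MSO constraints, and a controller can be constructed whenever one exists.*
2. *If $\mathcal R$ is resonant, then $\mathrm{Control}(\mathcal R)$ is undecidable, even for MITL constraints.*

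*Which case holds is decidable in polynomial space.*

*Proof.* The plant $\mathit{PTA}(\Sigma,\delta)$ has elementary size. Its traces have bounded length, so it is not resonant. The first claim follows from Lemma 1 and Theorem 2. The remaining claims are Theorems 3 and 1. ∎

Thus, the frontier is the same for all logics between MITL and MSO, and it does not depend on who owns the platform's actions. By Lemma 1, it can be checked for each platform component separately.

The first claim also extends to programs that run forever or refer to time, provided that they are given as non-resonant plants. For instance, it suffices that they execute a bounded number of actions per time unit.

The upper bound cannot be improved in general.

**Proposition 1.** *There is a non-resonant platform $\mathcal R$ with one location and one clock for which $\mathrm{Control}(\mathcal R)$ is TOWER-hard, even for MITL constraints.*

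*Proof.* The platform has two controllable self-loops $a$ and $b$ with guard $x<1$, and it never resets $x$. All its events are in column $0$, so it is not resonant. Satisfiability of first-order sentences over finite words on $\{a,b\}$ is TOWER-hard under elementary reductions (Stockmeyer 1974; Schmitz 2016).

Given such a sentence $\varphi$, let $\chi(t)$ be the test with horizon $1$ which says that $t=1$, that every platform block has at most one letter, and that these letters form a model of $\varphi$. By Lemma 7, some controller enforces $\mathbf F\,b_0\wedge\mathit{Eval}_\chi$ iff $\varphi$ is satisfiable. ∎

## 8 Conclusion

We have determined the deterministic, fully observed platforms for which Golog programs can be controlled against metric temporal constraints by a decision procedure that places no bound on the controller. They are exactly the non-resonant ones. For these platforms, a negative answer means that no controller exists at all, and infinite traces pose no obstacle.

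Several questions remain open. Our controllers may store unboundedly many time stamps from the recent past, so they need not be timed automata. We have not settled for which platforms the existence of a timed-automaton controller of unknown granularity is decidable. We have also not treated nondeterministic platforms or hidden events. Finally, Proposition 1 concerns a single platform, and it would be useful to know which non-resonant platforms admit an elementary procedure for MTL.
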